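\documentclass[runningheads]{llncs}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\title{A list size recursion for codes with partial locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A recursion for codes with partial locality}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Ganesan's minimum distance bound for locally recoverable codes with partial locality. Consider a \(q\)-ary code, linear or not, and a set~\(\Theta\) of at least~\(\tau\) positions, any~\(\tau\) of which are jointly determined by at most~\(r\) other positions of the code. For erasures inside~\(\Theta,\) we show that allowing~\(r+\tau\) more erasures multiplies the worst case list size by at most~\(q^r.\) The distance bound follows from this recursion and one use of the pigeonhole principle. The proof also shows that the alphabet dependent condition in the original theorem can be replaced by~\(\#\Theta \geq \tau.\)

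\vspace{0.1in} \noindent \textbf{\em Key words:} Partial locality, locally recoverable codes, Singleton-type bounds, list decoding from erasures.
\end{abstract}

\setcounter{equation}{0}
\renewcommand\theequation{\arabic{section}.\arabic{equation}}
\section{Introduction} \label{intro}
The Singleton bound can be read as a comparison of two list sizes. In a \(q\)-ary code of length~\(n,\) size~\(q^k\) and minimum distance~\(d,\) a word with~\(d-1\) erasures fits at most one codeword, while some word with~\(n-k+1\) erasures fits at least~\(q.\) We show that locality yields a recursion for such list sizes. The same comparison then proves the distance bound of Ganesan~\cite[Theorem~1]{gan} for codes in which only some of the positions are locally recoverable.

Section~\ref{loc_rec} reviews the earlier work, states the bound under weaker conditions (Theorem~\ref{main_thm}) and in its original form (Corollary~\ref{cor_orig}), and proves both. The proofs use no outside results. The other theorems of~\cite{gan}, on lattice codes and random permutations, are independent of this bound and are not considered here.

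\setcounter{equation}{0}
\section{Codes with partial locality} \label{loc_rec}
In distributed storage one wants to repair lost symbols by reading only a few others, and this requirement limits the minimum distance. The trade-off for the repair of one symbol was found in~\cite{gop} for linear codes, and proofs for non-linear codes were given in~\cite{pap,for,cad}. Later~\cite{raw} treated the joint repair of several symbols, under the name of cooperative locality, and~\cite{zeh} allowed different positions to have different localities. In~\cite{gan}, joint repair is required only on a subset of the positions. We work in this last setting and keep its notation.

Let~\({\cal A}\) be an alphabet with~\(q \geq 2\) symbols and let~\(n \geq k \geq 1\) be integers. An \((n,k)\)-code is a subset~\({\cal C} \subseteq {\cal A}^n\) with~\(q^k\) words. Its minimum distance~\(d({\cal C})\) is the least number of positions in which two distinct codewords differ. A set of positions~\({\cal U}\) \emph{determines} a set of positions~\({\cal P}\) if any two codewords that agree on~\({\cal U}\) also agree on~\({\cal P}.\)

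\begin{definition}
Let~\(\tau,r \geq 1\) be integers and let~\(\Theta \subseteq \{1,\ldots,n\}.\) The code~\({\cal C}\) has \((\Theta,\tau,r)\)-local correction capability if each~\({\cal P} \subseteq \Theta\) with~\(\#{\cal P} = \tau\) is determined by some set~\({\cal T}_{\cal P} \subseteq \{1,\ldots,n\} \setminus {\cal P}\) with~\(\#{\cal T}_{\cal P} \leq r.\)
\end{definition}

For example, evaluate the polynomials~\(a+bx+cy\) over~\(\mathbb{F}_4\) at all points of the plane~\(\mathbb{F}_4^2.\) A non-constant polynomial of this form has exactly four zeros, so we obtain a linear \((16,3)\)-code of minimum distance~\(12.\) Any two points lie on a line, and the values at the other two points of that line determine the values on the whole line. The definition therefore holds with~\(\tau = r = 2\) and with~\(\Theta\) the set of all positions.

\begin{theorem}\label{main_thm}
Let~\({\cal C}\) be an \((n,k)\)-code with \((\Theta,\tau,r)\)-local correction capability and suppose that~\(\theta := \#\Theta \geq \tau.\) If~\(t \geq 0\) is an integer with
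\begin{equation}\label{t_cond}
t r \leq k-1+\theta-n,
\end{equation}
then
\begin{equation}\label{d_bound}
d({\cal C}) \leq n-k+1-t\tau.
\end{equation}
\end{theorem}

To state the original form of the bound, put~\(\Delta(w) = q^w\) if~\({\cal C}\) is linear and~\(\Delta(w) = q^{q^w}\) otherwise.

\begin{corollary}[{\cite[Theorem~1]{gan}}]\label{cor_orig}
Let~\({\cal C}\) be an \((n,k)\)-code with \((\Theta,\tau,r)\)-local correction capability and put~\(\theta = \#\Theta.\) If~\(T\) is the largest integer~\(t\) satisfying
\begin{equation}\label{t_orig}
t r \leq k-1+\theta-n \quad \text{and} \quad t r+\Delta(t r) \leq \theta-\tau+1,
\end{equation}
then~\(d({\cal C}) \leq n-k+1-T\tau.\)
\end{corollary}

The second condition in~(\ref{t_orig}) forces~\(Tr \leq \log_q n,\) and Theorem~\ref{main_thm} has no such restriction. In the example above, Theorem~\ref{main_thm} with~\(t=1\) gives the exact distance~\(12,\) whereas Corollary~\ref{cor_orig} gives~\(14.\) When~\(\theta = n \geq \tau,\) Theorem~\ref{main_thm} gives
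\[d({\cal C}) \leq n-k+1-\tau\left(\lceil k/r \rceil-1\right),\]
which is stated in~\cite[Theorem~1]{raw} for~\(r \geq \tau.\) Conversely, for~\(r \geq \tau\) one could deduce Theorem~\ref{main_thm} from that result by first shortening the code at the positions outside~\(\Theta.\) Our main contribution is therefore the proof.

The proofs in~\cite{for,raw,gan} construct a chain of subcodes, as do the recent proofs for integer and rank metric codes in~\cite{cav,gar}. In that approach one must show that unused positions are available at each step, bound the number of steps, keep count of the overlaps between locality sets and make sure that the last subcode still has two words. One then punctures that subcode and applies the Singleton bound.

We replace this construction by the single inequality~(\ref{rec}) below. It holds for \emph{every} number of erasures, even when few positions or codewords remain, so there is no stopping rule to analyse and no record of earlier steps to keep. Condition~(\ref{t_cond}) enters only once, to fit~\(n-k+1+tr\) erasures inside~\(\Theta.\) We also avoid the estimate in~\cite{gan} that~\(w\) positions determine at most~\(\Delta(w)\) others. That estimate can fail when positions are repeated, as in a long repetition code.

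The ingredients of~(\ref{rec}) have precedents. Fixing the symbols of a locality set, so as to fix further symbols at no cost, is the basic step of~\cite{gop,for,raw,gan}. Padding each step to a fixed size appears in~\cite[Lemma~1]{cad} and~\cite[Lemma~18]{zeh}, and codewords are counted one local group at a time in~\cite{aga}. For linear codes with~\(\tau=1\) and~\(\theta=n,\) a counterpart of~(\ref{rec}) is the recursion~\(d^{\perp}_{i+1} \leq d^{\perp}_i+r+1\) of~\cite[Lemma~2]{hao} for the generalized Hamming weights of the dual code. There the distance bound is reached through Wei's duality theorem; see also~\cite{abd} for the use of these weights in cooperative locality. The quantity~\(M(e)\) below is the usual list size for decoding from erasures~\cite{gur}, with the erasures confined to~\(\Theta.\)

\subsubsection*{Proof of Theorem~\ref{main_thm}}
Write~\(d = d({\cal C}).\) For an integer~\(e \geq 0,\) let~\(M(e)\) be the largest number of codewords that all agree outside one set~\({\cal E} \subseteq \Theta\) with~\(\#{\cal E} \leq e.\) Then~\(M\) is non-decreasing and~\(M(d-1)=1.\) We claim that
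\begin{equation}\label{rec}
M(e+r+\tau) \leq q^r M(e) \quad \text{for all } e \geq 0.
\end{equation}

Consider a collection of codewords that agree outside~\({\cal E} \subseteq \Theta,\) where~\(\#{\cal E} \leq e+r+\tau.\) Since~\(\theta \geq \tau,\) we can choose~\({\cal P} \subseteq \Theta\) of size~\(\tau\) with~\({\cal P} \subseteq {\cal E}\) or~\({\cal E} \subseteq {\cal P}.\) Enlarge~\({\cal T}_{\cal P} \cap {\cal E}\) to a set~\({\cal R} \subseteq {\cal E} \setminus {\cal P}\) of size~\(\min(r,\#({\cal E} \setminus {\cal P})).\) The set~\({\cal E}' := {\cal E} \setminus ({\cal P} \cup {\cal R})\) is either empty or of size~\(\#{\cal E}-r-\tau,\) so~\(\#{\cal E}' \leq e.\) Sort the collection into at most~\(q^r\) classes according to the symbols on~\({\cal R}.\) The words in one class agree on~\({\cal T}_{\cal P},\) hence on~\({\cal P},\) and hence everywhere outside~\({\cal E}'.\) Each class thus has at most~\(M(e)\) words, which proves~(\ref{rec}).

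By~(\ref{t_cond}), the set~\(\Theta\) has a subset of size~\(n-k+1+tr.\) There are~\(k-1-tr\) positions outside this subset, and by the pigeonhole principle at least~\(q^{tr+1}\) of the~\(q^k\) codewords agree on all of them. Comparing this with~\(t\) applications of~(\ref{rec}), we get
\[M(n-k+1+tr) \;>\; q^{tr} \;=\; q^{tr}M(d-1) \;\geq\; M\bigl(d-1+t(r+\tau)\bigr).\]
As~\(M\) is non-decreasing, \(n-k+1+tr > d-1+t(r+\tau),\) which is~(\ref{d_bound}).\hfill\(\Box\)

\subsubsection*{Proof of Corollary~\ref{cor_orig}}
If~\(T \geq 1,\) the second condition in~(\ref{t_orig}) gives~\(\theta \geq \tau,\) and Theorem~\ref{main_thm} applies with~\(t=T.\) If~\(T \leq 0,\) it suffices to note that two of the~\(q^k\) codewords agree in the first~\(k-1\) positions, so that~\(d({\cal C}) \leq n-k+1.\)\hfill\(\Box\)

\end{document}
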